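# How Little Regularization Is Enough? Uniform Consistency of Kernel Median Regression in Statistical Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regularized kernel methods with the absolute deviation loss are known to be uniformly consistent in inverse regression, whatever the operator, if the regularization parameter $\lambda_n$ tends to zero more slowly than $n^{-1/2}$. This article determines how small $\lambda_n$ may really be. For kernels of Sobolev type, a necessary and sufficient condition is given. It depends on the smoothness of the kernel and on the Hölder exponent of the error density at the median. A logarithmic gap remains only for Lipschitz densities combined with rough kernels.

Below the threshold, the estimator diverges along a subsequence in some identifiable problem. In particular, a fixed cost parameter, as used by default in standard software, is always safe for least squares with centred sub-Gaussian errors. For the absolute deviation loss, it is safe exactly when the Hölder exponent exceeds $d/(2m-d)$, where $d$ is the dimension and $m$ the Sobolev order.

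## 1 Introduction

An inverse regression problem asks for a function $f_0:\mathcal X\to\mathbb R$ which is seen only through a known linear operator $A$. The data are independent copies $(Z_1,Y_1),\dots,(Z_n,Y_n)$ of
$$Y=(Af_0)(Z)+s(Z)\varepsilon \tag{1}$$
with an unknown scale function $s$ and a random error $\varepsilon$. Hable (2013) studied Tikhonov regularization for this model in a reproducing kernel Hilbert space (RKHS) $H$ with a general convex loss. His main example, chosen for its robustness, is the absolute deviation loss:
$$\hat f_n=\arg\min_{f\in H}\Big(\frac1n\sum_{i=1}^n\big|Y_i-(Af)(Z_i)\big|+\lambda_n\|f\|_H^2\Big). \tag{2}$$
By his Theorem 3.1, $\hat f_n$ converges in $H$, and hence uniformly, if $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. This condition does not involve $A$. One sequence $(\lambda_n)$ serves all operators which are continuous for the supremum norm, however ill-posed they are.

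This suggests a question: *which sequences $(\lambda_n)$ give uniform consistency in all these problems at once?* The choice $\lambda_n=c/n$ is of special interest. Hable shows that (2) can be computed by software for ordinary kernel regression, and such software works with a cost parameter $1/(2n\lambda_n)$ whose default does not depend on $n$. The same choice gives the posterior mode for a fixed Gaussian prior and a Laplace likelihood (Aravkin et al., 2015).

Existing results do not seem to answer the question. For least squares, Blanchard and Mücke (2018) obtain optimal rates in the $H$-norm. Their stochastic term has order $(n\lambda_n^{1+\gamma})^{-1/2}$ for eigenvalues of order $j^{-1/\gamma}$, so it does not vanish for a fixed cost. Rastogi et al. (2020) treat nonlinear operators and again assume $\lambda_n\sqrt n\to\infty$ for consistency. Dashti et al. (2013) prove consistency results for posterior modes under Gaussian noise. Hohage and Werner (2014) analyse $L^1$ data fitting under deterministic impulsive noise. For robust losses in ordinary regression, see Köhler (2023) and Kalogridis (2026).

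We answer the question when $H$ is a Sobolev space, which covers the Wendland kernels recommended by Hable. For least squares, the smallest safe order of $\lambda_n$ is $1/n$. For the absolute deviation loss it can be polynomially larger, although it is always polynomially smaller than $n^{-1/2}$. Thus the robust loss is the one which can need more regularization. Hable's sufficient conditions, which require $\lambda_n n^{1/3}\to\infty$ for least squares, order the two losses the other way round.

The cause is the small bias of a sample median under skewed errors. That such biases accumulate over many parameters is known from Neyman and Scott (1948) and, for robust regression, from Huber (1973) and Mammen (1989). Franguridi et al. (2020) study this bias for regression quantiles in fixed dimension. We determine how far an operator can amplify it, and show that nothing else obstructs consistency.

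Section 2 describes the setting. Section 3 states the threshold (Theorem 3.1), the divergence below it (Theorem 3.2), and the comparison with least squares. Section 4 treats fixed cost parameters, and Section 5 concludes. The appendix contains three auxiliary results, followed by all proofs.

## 2 Kernel Median Regression in Inverse Problems

The kernel is fixed throughout, while the inverse problem varies.

**Assumption 2.1.** Let $\mathcal X=[0,1]^d$. The RKHS $H$ equals the Sobolev space $H^m(\mathcal X)$, with an equivalent norm, for a real number $m>d/2$. The sequence $(\lambda_n)\subset(0,\infty)$ is deterministic and tends to zero.

**Definition 2.2.** For $\beta\in[0,1]$, the class $\mathcal P_\beta$ consists of all models (1) with the following properties.

1. The covariate $Z$ has a distribution $P_{\mathcal Z}$ on a Polish space $\mathcal Z$. The operator $A:\mathcal C(\mathcal X)\to\mathcal C_b(\mathcal Z)$ is linear and continuous, and the induced operator $A_0:H\to L_2(P_{\mathcal Z})$ is injective.
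2. We have $f_0\in H$, and $s$ is measurable, positive, and bounded away from $0$ and $\infty$.
3. The error $\varepsilon$ is independent of $Z$ and has median $0$. It has a Lebesgue density $h$ which is bounded away from zero near $0$.
4. If $\beta>0$, then $h(y)=h(0)+O(|y|^\beta)$ as $y\to0$.

Injectivity of $A_0$ says that $f_0$ is identifiable. No source condition, moment condition, or condition on singular values is imposed. The largest class $\mathcal P_0$ has the error model of Hable (2013, Theorem 3.3), without his moment assumption. The smallest class $\mathcal P_1$ includes all densities that are Lipschitz and positive at the median.

We write
$$\gamma=\frac d{2m}\in(0,1),\qquad \nu=1+\beta,\qquad \beta^*=\frac{d}{2m-d}.$$
Note that $\beta>\beta^*$ if and only if $\nu(1-\gamma)>1$. The canonical feature map of $H$ is $\Phi$, and $\psi_z\in H$ is defined by $\langle f,\psi_z\rangle_H=(Af)(z)$. The Gram matrix of $\psi_{Z_1},\dots,\psi_{Z_n}$ is Hable's pseudo kernel matrix.

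## 3 Consistency and Divergence

Define
$$\lambda_n^*=\begin{cases} n^{-1}&\text{if }\beta>\beta^*,\\[2pt] n^{-1}(\log n)^{1/\nu}&\text{if }\beta=\beta^*,\\[2pt] n^{-\nu/(1+\gamma\nu)}&\text{if }\beta<\beta^*.\end{cases}$$

**Theorem 3.1.** *Let Assumption 2.1 hold, and suppose that $\beta<1$ or $m>d$. Then $\|\hat f_n-f_0\|_\infty\to0$ in probability for every model in $\mathcal P_\beta$ if and only if*
$$\liminf_{n\to\infty}\lambda_n/\lambda_n^*>0. \tag{3}$$
*In the remaining case, $\beta=1$ and $m\le d$, condition (3) is necessary. It becomes sufficient when $\lambda_n^*$ is multiplied by $(\log n)^{5/2}$.*

Necessity holds in a strong form.

**Theorem 3.2.** *Let Assumption 2.1 hold, let $\beta\in[0,1]$, and suppose that (3) fails. Then there is a model in $\mathcal P_\beta$ such that*
$$\|\hat f_n\|_\infty\to\infty\quad\text{in probability along a subsequence.}$$
*In this model, $f_0=0$ and $s\equiv1$. The error is bounded and has mean zero as well as median zero, and $A$ is an integral operator of norm at most one.*

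The model does not change with $n$, and it has neither outliers nor heteroscedasticity. The next result shows that, as long as $\liminf n\lambda_n>0$, the failure is due to the loss.

**Proposition 3.3.** *Let Assumption 2.1 hold, and replace the absolute value in (2) by the square. The resulting estimator is uniformly consistent in all models of $\mathcal P_0$ with centred sub-Gaussian errors if and only if $\liminf n\lambda_n>0$.*

Table 1 lists the main cases.

| Loss and errors | Smallest safe order of $\lambda_n$ |
|---|---|
| least squares, centred sub-Gaussian errors | $n^{-1}$ |
| absolute deviation, $\beta=1$, $m>d$ | $n^{-1}$ |
| absolute deviation, $\beta=1$, $m\le d$ | $n^{-2m/(m+d)}$, up to logarithms |
| absolute deviation, $\beta=0$ | $n^{-2m/(2m+d)}$ |

*Table 1: Thresholds for uniform consistency in all inverse problems.*

The following heuristic explains the exponent. The estimator fits up to $N\asymp\lambda_n^{-\gamma}$ effective parameters, each behaving like the median of $n/N$ observations. Such a median has standard deviation $(N/n)^{1/2}$ and can have bias $(N/n)^{\nu/2}$. The random parts average out when $\hat f_n$ is evaluated at a point, but the biases can all have the same sign. Regularized inversion amplifies them by up to $\lambda_n^{-1/2}$. The result stays bounded when $n^\nu\lambda_n^{1+\gamma\nu}$ is bounded below. If $\beta=\beta^*$, all resolution levels contribute equally, which produces the logarithm.

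## 4 Fixed Cost Parameters

For $\lambda_n=c/n$, the results above leave no gap.

**Corollary 4.1.** *Let Assumption 2.1 hold with $\lambda_n=c/n$, and let $\beta\in[0,1]$. The estimator (2) is uniformly consistent in all models of $\mathcal P_\beta$ if and only if $\beta>d/(2m-d)$. Otherwise, there is a model in $\mathcal P_\beta$ in which it diverges along a subsequence, while least squares with the same data, kernel and $\lambda_n$ is uniformly consistent.*

For Lipschitz densities, a fixed cost is therefore safe exactly when $m>d$. The Wendland kernels in Table 1 of Hable (2013) have $m=d+1$ or $m=d+3/2$ (Wendland, 2005, Theorem 10.35), so they qualify. The exponential kernel has $m=(d+1)/2$ and qualifies in no dimension. Over the whole class $\mathcal P_0$, no Sobolev kernel is safe with a fixed cost.

The kernel in Hable's simulation has $d=1$ and $m=2$. Its threshold is $n^{-4/5}$ for $\beta=0$, and a fixed cost is safe exactly for $\beta>1/3$.

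These statements concern the worst operator, which need not be a strongly smoothing one. The backward heat equation, for example, tolerates a fixed cost for every $\beta>0$.

**Proposition 4.2.** *Let Assumption 2.1 hold with $d=1$. Let $A$ map an initial temperature on $[0,1]$ to the temperature at a fixed positive time, under zero boundary conditions. If $\beta>0$ and $\liminf n\lambda_n>0$, then (2) is uniformly consistent in every model of $\mathcal P_\beta$ with this operator.*

## 5 Conclusions

The regularization needed for uniform consistency in all inverse problems depends on the loss. For the absolute deviation loss, it is determined by the smoothness of the kernel and of the error density at the median. Its order is always polynomially below $n^{-1/2}$, but need not be as small as $1/n$.

Three questions remain open. One is the logarithmic gap for $\beta=1$ and $m\le d$. Another is which classical operators attain the threshold, since the operator in Theorem 3.2 is constructed for the purpose. The third is the threshold for other losses, such as the Huber and logistic losses.

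## 6 Appendix

### 6.1 Additional Results

The letters $c,C$ denote positive constants which may change from line to line. They never depend on $n$ or on the realized design points. We write $\lambda=\lambda_n$.

The first result bounds the leverages of an arbitrary design. It uses the continuity of $A$ on $\mathcal C(\mathcal X)$.

**Lemma 6.1.** *Let $z_1,\dots,z_n\in\mathcal Z$ and $w_i\in[c_0,C_0]\subset(0,\infty)$. Put $T=2n\lambda I+\sum_iw_i\,\psi_{z_i}\otimes\psi_{z_i}$, and number the points so that $\|T^{-1/2}\psi_{z_i}\|_H$ is nonincreasing. Then*
$$\|T^{-1/2}\psi_{z_j}\|_H^2\le C(n\lambda)^{-\gamma}j^{\gamma-1}\qquad\text{for all }j\ge n\lambda .$$

Next, we split the estimator into a sub-Gaussian vector and a remainder whose size matches the bias. Bahadur representations, as in He and Shao (2000) or Belloni et al. (2019), do not suffice here, because their remainder can be larger than the bias. For fixed dimension, Portnoy (2012) obtains normal approximations beyond the Bahadur accuracy by other means.

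Our construction reveals the errors in stages, starting with those far from the fit. The idea is related to the selection algorithm of Floyd and Rivest (1975), the preprocessing of Portnoy and Koenker (1997), and the Gram–Schmidt walk of Bansal et al. (2019).

Put $\tau(\ell)=\ell^\beta$ if $\beta<1$, and $\tau(\ell)=\ell\,(\log_2(1/\ell))^5$ if $\beta=1$.

**Proposition 6.2.** *Fix $\beta\in[0,1]$, $r\ge1$ and $a,c_0,C_0,\delta>0$. There are $\eta>0$ and $L<\infty$ with the following property.*

*Let $x_1,\dots,x_n$ be vectors in a separable Hilbert space, let $w_i\in[c_0,C_0]$, and let $\Lambda\ge0$ be an operator with $\Lambda+\sum_iw_i\,x_i\otimes x_i=I$. Let $e_1,\dots,e_n$ be independent. Assume that the functions $\Gamma_i(t)=2P(e_i\le t)-1$ are continuous, vanish at $0$, and satisfy*
$$\Gamma_i(t)-\Gamma_i(t')\ge c_0(t-t')\qquad(-a\le t'\le t\le a).$$
*If $\beta>0$, assume also that $|\Gamma_i(t)-w_it|\le C_0|t|^\nu$ on $[-a,a]$. Let $\ell_i\ge\|x_i\|^2$ be positive numbers, put $\rho=\sum_i\ell_i\tau(\ell_i)$, and suppose that*
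$$\sum_i\ell_i^r\le\eta,\qquad \rho\max_i\ell_i\le\eta .$$
*Then, on a suitable probability space, there is a random vector $\tilde\theta$ with*
$$\mathbb E\exp\langle\tilde\theta,v\rangle\le\exp(6\|v\|^2/c_0)\qquad\text{for all }v$$
*such that, with probability at least $1-\delta$, every minimizer $\hat\theta$ of*
$$J(\theta)=\sum_i|e_i-\langle\theta,x_i\rangle|+\tfrac12\langle\Lambda\theta,\theta\rangle$$
*satisfies $\|\hat\theta-\tilde\theta\|^2\le L\rho$.*

The last result is the building block of Theorem 3.2. It needs a particular error distribution and a family of designs.

*Errors.* Put $\delta_0=1/300$. Let $\kappa=1/2$ if $\beta<1$, and $\kappa=8/\delta_0^2$ if $\beta=1$. Choose the distribution of $\varepsilon$ such that
$$\Gamma(t):=2P(\varepsilon\le t)-1=t-\kappa|t|^\nu\qquad(|t|\le2a). \tag{4}$$
Here $a\le1/16$ is so small that the density lies in $[1/4,3/4]$ on $[-2a,2a]$. Each side outside this interval then has probability at least $3/8$. Distribute that mass, with a density, so that $\varepsilon$ is bounded and centred. Conditions 3 and 4 of Definition 2.2 hold.

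*Designs.* Take a compactly supported orthonormal wavelet basis of $L_2(\mathbb R^d)$ of regularity greater than $m$ (Meyer, 1992). Let $\omega_1,\omega_2,\dots$ be the wavelets supported inside $\mathcal X$, ordered from coarse to fine. By scaling,
$$\|\omega_j\|_{L_1}\le Cj^{-1/2},\qquad\|\omega_j\|_H^2\le Cj^{1/\gamma}. \tag{5}$$
Complete them to an orthonormal basis $(\chi_l)$ of $L_2(\mathcal X)$, and let $\mathcal D$ be the set of finite linear combinations of the $\chi_l$. For $z\in\mathcal D$ put $(Af)(z)=\int_{\mathcal X}zf$. The map $z\mapsto\psi_z$ is then linear and injective. A *finite design* is a finitely supported probability measure on $\{z\in\mathcal D:\|z\|_{L_1}\le1\}$.

**Lemma 6.3.** *Suppose that (3) fails. Let $f_0=0$ and $s\equiv1$, and let the errors be as in (4). For every finite design $\pi$, every $p\in(0,1)$ and every $L\ge1$, there are finite designs $\pi_n\ge(1-p)\pi$ such that*
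$$\limsup_{n\to\infty}P_{\pi_n}\big(\|\hat f_n\|_\infty>L\big)=1 .$$

### 6.2 Proofs

We use three standard inequalities.

* **Matrix Bernstein inequality** (Tropp, 2012, Theorem 1.4). Let $X_i$ be independent centred self-adjoint operators in dimension $D$, with $\|X_i\|\le\omega$ and $\|\sum\mathbb EX_i^2\|\le\omega$. Then $P(\|\sum X_i\|\ge t)\le2D\exp(-t^2/(3\omega))$ for $0<t\le1$.
* **Dual Sudakov inequality** (Ledoux and Talagrand, 1991, Section 3.3). If $\|x_i\|^2\le\ell$ for $i\le D$, then the ball of radius $R$ has a $y$-net for the seminorm $\max_i|\langle\cdot,x_i\rangle|$ with at most $\exp(C\ell R^2y^{-2}\log(2D))$ points.
* **Efron–Stein inequality** (Boucheron et al., 2013, Theorem 3.1). If $F$ is a function of independent observations and $F^{(i)}$ does not depend on the $i$-th one, then $\operatorname{Var}F\le\sum_i\mathbb E(F-F^{(i)})^2$.

**Proof of Lemma 6.1.** For every $q\in\mathbb N$, there is a closed subspace of $H$ of codimension at most $q$ on which $\|f\|_\infty^2\le Cq^{1-1/\gamma}\|f\|_H^2$. To obtain it, apply a bounded linear extension operator to $f$ and require the coefficients of the coarsest $\asymp q$ wavelets and scaling functions meeting $\mathcal X$ to vanish. On this subspace,
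$$\|Af\|_\infty^2\le Cq^{1-1/\gamma}\|f\|_H^2. \tag{6}$$
If $\Pi$ is the orthogonal projection onto it, then $\|\Pi\psi_z\|_H^2\le Cq^{1-1/\gamma}$ for all $z$.

Put $T_j=\sum_{i\le j}w_i\,\psi_{z_i}\otimes\psi_{z_i}$. The eigenvalues of $T_j$ after the $q$ largest have sum at most $\operatorname{tr}(\Pi T_j\Pi)$. Therefore
$$c_0\,j\,\|T^{-1/2}\psi_{z_j}\|_H^2\le\operatorname{tr}(T_jT^{-1})\le\operatorname{tr}\big(T_j(T_j+2n\lambda)^{-1}\big)\le q+\frac{Cjq^{1-1/\gamma}}{n\lambda}.$$
Take $q=\lceil(j/(n\lambda))^\gamma\rceil$. $\square$

**Proof of Proposition 6.2.** At the cost of constant factors, assume that $\ell_i=2^{-b_i}$ with integers $b_i$. The block $B_b=\{i:b_i=b\}$ has at most $2^{rb}$ elements. It is empty for $b<b_0$, where $b_0\to\infty$ as $\eta\to0$.

Let $\tau_i=2^{-k_i}$ be the smallest power of two with $\tau_i\ge\tau(\ell_i)$. For small $\eta$,
$$1\ge\tau_i\ge\tau_i^{2/\nu}\ge\ell_ib_i^5,\qquad\tau_i\ge\ell_i^\beta. \tag{7}$$
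For $\beta<1$, this uses $2\beta/\nu<1$. The constants $c,C$ below do not depend on $\eta$ or $L$.

*Step 1: Construction.* Let all $V_i\sim U[0,1]$ and $\xi_i\sim U[-1,1]$ be independent. For $0\le k\le K:=\max_ik_i$, put
$$\tau_{ik}=\max(2^{-k},\tau_i),\qquad S_k=\{i:V_i\le\tau_{ik}\},\qquad T_k=\Lambda+\sum_{i\in S_k}\frac{w_i}{\tau_{ik}}\,x_i\otimes x_i .$$
Write $[\,\cdot\,]$ for truncation to $[-1/2,1/2]$. Start with $\theta_0=0$ and $\mu_{i0}=0$. For $k<K$ and $i\in S_k$, define
$$\alpha_{ik}=\big[(\mu_{ik}-w_i\langle\theta_k,x_i\rangle)/\tau_{ik}\big].$$
For $i\in S_k\setminus S_{k+1}$, set
$$\sigma_i=\operatorname{sign}(\xi_i+\alpha_{ik}),\qquad U_i=\mu_{ik}-\alpha_{ik}\tau_{ik}+V_i(\alpha_{ik}+\sigma_i). \tag{8}$$
For $i\in S_{k+1}$, set $\mu_{i,k+1}=\mu_{ik}-\alpha_{ik}(\tau_{ik}-\tau_{i,k+1})$. Let $\theta_{k+1}=\theta_k+\Delta_k$, where
$$\Delta_k=T_{k+1}^{-1}\sum_{i\in S_k\setminus S_{k+1}}(\sigma_i-\alpha_{ik})x_i$$
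if $\|T_k-I\|$ and $\|T_{k+1}-I\|$ are at most $1/2$, and $\Delta_k=0$ otherwise.

Finally, put $\tilde\theta=\theta_K$ and $t_i=\langle\tilde\theta,x_i\rangle$. For $i\in S_K$, let $\alpha_{iK}=[(\mu_{iK}-\Gamma_i(t_i))/\tau_i]$, and define $\sigma_i$ and $U_i$ by (8) with $k=K$.

We claim that the $U_i$ are independent and uniform on $[-1,1]$. The basic fact is this: if $V\sim U[0,\tau]$ and $\sigma$ is an independent sign with mean $\alpha$, then $V(\alpha+\sigma)$ is uniform on $[\alpha\tau-\tau,\alpha\tau+\tau]$.

Let $\mathcal F_k$ be generated by $S_0,\dots,S_k$ and $(V_i,\xi_i)_{i\notin S_k}$. We show by backward induction that, given $\mathcal F_k$, the $U_i$ with $i\in S_k$ are independent and uniform on $[\mu_{ik}-\tau_{ik},\mu_{ik}+\tau_{ik}]$. For $k=K$, this is the basic fact.

For $k<K$, define $U_i'$ by (8) for *all* $i\in S_k$. These variables have the asserted law given $\mathcal F_k$, and they equal $U_i$ on $S_k\setminus S_{k+1}$. Given $\mathcal F_{k+1}$, those with $i\in S_{k+1}$ are independent and uniform with centre $\mu_{i,k+1}$ and half-length $\tau_{i,k+1}$. By the induction hypothesis, so are the $U_i$. This completes the induction, and $k=0$ gives the claim.

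We may therefore realize the errors as quantile transforms of the $U_i$, so that $\Gamma_i(e_i)=U_i$.

*Step 2: A good event.* Every $i\in S_k\setminus S_{k+1}$ has $\tau_{ik}=2^{-k}$. When $\Delta_k$ is not set to zero, it follows that
$$\sum_{i\in S_k\setminus S_{k+1}}\langle T_{k+1}^{-1}v,x_i\rangle^2\le\frac{2^{-k}}{c_0}\|T_k\|\,\|T_{k+1}^{-1}v\|^2\le\frac{6\cdot2^{-k}}{c_0}\|v\|^2 .$$
By Hoeffding's lemma, given $V=(V_i)$ and the signs of the earlier stages, $\exp\langle\Delta_k,v\rangle$ has mean at most $\exp(3\cdot2^{-k}\|v\|^2/c_0)$. Iterating gives the asserted bound for $\tilde\theta$, even conditionally on $V$.

Let $\Omega_1=\{\max_k\|T_k-I\|\le1/2\}$. The contribution of $B_b$ to $T_k-I$ is
$$\sum_{i\in B_b}w_i\big(\tau_{ik}^{-1}1\{V_i\le\tau_{ik}\}-1\big)\,x_i\otimes x_i .$$
As $k$ varies, at most $b+1$ different sums occur. By (7), the matrix Bernstein inequality applies with $\omega=C_0b^{-5}$ and $D\le2^{rb}$. Each sum therefore has norm at most $b^{-3/2}$, except with probability $2^{rb+1}e^{-cb^2}$. Summing over $b\ge b_0$ shows that $P(\Omega_1)\to1$ as $\eta\to0$.

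Let $\Omega_2$ be the event that, for all $i$,
$$|t_i|\le\frac a2,\qquad\sum_{k<K}\frac{w_i|\langle\Delta_k,x_i\rangle|}{\tau_{i,k+1}}\le\frac1{16},\qquad|\Gamma_i(t_i)-w_it_i|\le\frac{\tau_i}{16}. \tag{9}$$
If $\beta=0$, then $K=0$ and $t_i=0$, so (9) is trivial. Otherwise, $t_i$ has sub-Gaussian norm at most $C\sqrt{\ell_i}$. The sum in (9) has sub-Gaussian norm at most
$$C\sqrt{\ell_i}\sum_k2^{-k/2}/\tau_{i,k+1}\le C\sqrt{\ell_i/\tau_i}.$$
By (7), condition (9) fails for a given $i$ with probability at most $Ce^{-cb_i^5}$. Hence $P(\Omega_2)\to1$ as $\eta\to0$.

*Step 3: The gradient at $\tilde\theta$.* Work on $\Omega_1\cap\Omega_2$. For $k\le K$ and $i\in S_k$, put $\alpha_{ik}'=(\mu_{ik}-w_i\langle\theta_k,x_i\rangle)/\tau_{ik}$. As long as no truncation occurs,
$$\alpha'_{i,k+1}=\alpha'_{ik}-w_i\langle\Delta_k,x_i\rangle/\tau_{i,k+1}.$$
By (9), we get $|\alpha_{ik}'|\le1/16$, and truncation never occurs, even at stage $K$. The definition of $\Delta_k$ now gives, by induction,
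$$\Lambda\theta_k=\sum_{i\notin S_k}\sigma_ix_i+\sum_{i\in S_k}\alpha_{ik}'x_i. \tag{10}$$

For $i\in S_k\setminus S_{k+1}$, the term $\mu_{ik}-\alpha_{ik}\tau_{ik}$ in (8) equals $w_i\langle\theta_k,x_i\rangle$. By (9), it differs from $\Gamma_i(t_i)$ by at most $\tau_{i,k+1}/8\le V_i/8$. For $i\in S_K$, it equals $\Gamma_i(t_i)$. In both cases $0<\sigma_i(U_i-\Gamma_i(t_i))<2V_i$. With $C_1=2/c_0$, we conclude that
$$\operatorname{sign}(e_i-t_i)=\sigma_i,\qquad\text{and}\qquad|e_i-t_i|\le C_1V_i\ \text{ whenever }C_1V_i\le a/2. \tag{11}$$

By (10) and (11), the gradient of $J$ at $\tilde\theta$ is
$$G=\sum_{i\in S_K}(\alpha_{iK}-\sigma_i)x_i+\sum_{i\in S_K}\frac{\Gamma_i(t_i)-w_it_i}{\tau_i}\,x_i .$$
Given $\mathcal F_K$, the first sum has independent centred terms. Its second moment is thus at most $\sum_i\tau_i\ell_i\le2\rho$. Since $\|T_K\|\le3/2$, the second sum has squared norm at most $C\sum_{i\in S_K}|t_i|^{2\nu}/\tau_i$. Moreover, $\mathbb E(|t_i|^{2\nu}\mid V)\le C\ell_i^\nu$ and $P(i\in S_K)=\tau_i$. Together with (7), this yields
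$$\mathbb E\big(\|G\|^2\,1_{\Omega_1\cap\Omega_2}\big)\le C\rho. \tag{12}$$

*Step 4: Growth around $\tilde\theta$.* Put $R^2=L\rho$, and take $\eta$ so small that $R\sqrt{\ell_i}\le\min(a/2,C_1)$ for all $i$. Write $u_i=\langle u,x_i\rangle$. On $\Omega_1\cap\Omega_2$,
$$J(\tilde\theta+u)-J(\tilde\theta)=\langle G,u\rangle+\tfrac12\langle\Lambda u,u\rangle+2\sum_i\big(\sigma_iu_i-|e_i-t_i|\big)_+ . \tag{13}$$

Fix a block $B_b$ and a power of two $y$ with $2^{-b}b^{5/2}\le y\le2^{-b/2}R$. Put $E_{b,y}=b2^{-b}R^2/y^2$. The ball of radius $R$ has a $y$-net for $\max_{i\in B_b}|u_i|$ with at most $\exp(CE_{b,y})$ points.

For a net point $u'$, let $I'=\{i\in B_b:|u_i'|\ge3y\}$. Let $N'$ count the $i\in I'$ with $\sigma_i=\operatorname{sign}u_i'$ and $C_1V_i\le y$. Given $V$, the signs are drawn successively, and each value has conditional probability at least $1/4$. Averaging over $V$ gives $\mathbb Ee^{-N'}\le e^{-cy|I'|}$.

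By Markov's inequality and a union bound, the following holds for all $\|u\|\le R$, except with probability $e^{-E_{b,y}}$:
$$\#\{i\in B_b:\sigma_iu_i\ge2y,\ C_1V_i\le y\}\ \ge\ cy\,\#\{i\in B_b:|u_i|\ge4y\}-CE_{b,y}. \tag{14}$$
The exceptional probabilities sum to at most $\sum_{b\ge b_0}\sum_{j\ge0}e^{-4^jb}$, which tends to zero with $\eta$.

Multiply (14) by $y$ and sum over $y$ and $b$. By (11), an index $i$ contributes at most $2(\sigma_iu_i-|e_i-t_i|)_+$ on the left. On the right, we use
$$\sum_yy^2\,1\{|u_i|\ge4y\}\ge\frac{u_i^2}{64}-\ell_i\tau_i,\qquad\sum_{b,y}yE_{b,y}\le CR^2b_0^{-1/2}.$$
Since $\Lambda+\sum w_i\,x_i\otimes x_i=I$, equation (13) gives, for all $\|u\|=R$,
$$J(\tilde\theta+u)-J(\tilde\theta)\ge(c-Cb_0^{-1/2})R^2-C\rho-\|G\|R .$$
Choose first $L$ large and then $\eta$ small. By (12), this bound holds and is positive with probability at least $1-\delta$. By convexity, all minimizers then lie within distance $R$ of $\tilde\theta$. $\square$

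**Proof of Lemma 6.3.** Call the support points of $\pi$ *old*. Choose $\zeta\in\mathcal D$ such that $v=\psi_\zeta$ is a unit vector orthogonal to $\psi_z$ for all old $z$. Then
$$|\langle f,v\rangle_H|\le\|\zeta\|_{L_1}\|f\|_\infty\qquad(f\in H). \tag{15}$$
The estimator minimizes $J(f)=\sum_i|\varepsilon_i-(Af)(Z_i)|+n\lambda\|f\|_H^2$.

*Case 1: $n\lambda\to0$ along a subsequence.* For large $n$, let $\pi_n$ be $(1-p)\pi$ plus mass $p$ at $\sqrt\lambda\,\zeta$. Then $t=\sqrt\lambda\langle\hat f_n,v\rangle_H$ minimizes $\sum|\varepsilon_i-t|+nt^2$, where the sum runs over the observations at the new point. If $|t|<\delta/\sqrt n$, then
$$\Big|\sum\operatorname{sign}\varepsilon_i\Big|\le2\delta\sqrt n+2\,\#\{i:|\varepsilon_i|\le\delta/\sqrt n\}.$$
The right side has mean at most $4\delta\sqrt n$. By the central limit theorem, the upper limit of the probability of this event tends to zero with $\delta$. Hence $|\langle\hat f_n,v\rangle_H|=|\sqrt n\,t|/\sqrt{n\lambda}\to\infty$ in probability, and (15) finishes this case.

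*Case 2: $n\lambda\ge c$.* Pass to a subsequence with $\lambda/\lambda_n^*\to0$. Then necessarily $\beta\le\beta^*$.

*Step 1: The design.* Define
$$\zeta_j=c_1\sqrt j\,\Big(\omega_j-\zeta\int\omega_jv\Big),\qquad\phi_j=\psi_{\zeta_j},\qquad u_j=\frac{\omega_j}{c_1\sqrt j}.$$
Then $\phi_j\perp v$. By (5), we can choose $c_1>0$ with $\|\zeta_j\|_{L_1}\le a/L$ for all $j$, and then $B$ with $2\|u_j\|_H^2\le Bj^{1/\gamma-1}$.

Take $j_0$ so large that no $\omega_j$ with $j>j_0$ occurs in $\zeta$ or in an old point. For such $j$, the function $u_j$ is orthogonal in $H$ to $v$ and to the old $\psi_z$, and $\langle u_j,\phi_{j'}\rangle_H=1\{j=j'\}$.

Put $k_j=Bn\lambda j^{1/\gamma-1}$. By increasing $j_0$, all $k_j$ with $j>j_0$ exceed any prescribed constant. Let $N$ be maximal with $2\sum_{j_0<j\le N}k_j\le pn$, so that $N\asymp\lambda^{-\gamma}$. From now on, $j_0<j\le N$. Define
$$Q=\sum_jk_j^{1-\nu},\qquad M^2=\frac Q{n\lambda},\qquad\eta_j=\frac{k_j^{-\nu/2}}{M}.$$
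Both for $\beta<\beta^*$ and for $\beta=\beta^*$,
$$M^2\asymp(n\lambda)^{-\nu}\sum_jj^{-\beta/\beta^*}\asymp(\lambda_n^*/\lambda)^{1+\gamma\nu}\to\infty .$$
In particular, $Q\to\infty$.

Let $\pi_n$ give mass $k_j/n$ to each of the two points $z_j^\pm=\pm\zeta_j+\eta_j\zeta$, and distribute the remaining mass according to $\pi$. For large $n$, this is a finite design. Write $k_z=n\pi_n(z)$. Put $\eta_z=\eta_j$ at $z_j^\pm$ and $\eta_z=0$ at old points.

*Step 2: A profile function.* Let
$$\mathcal K=\{g\in H:\ g\perp v,\ |(Ag)(z)|\le a\text{ on the support of }\pi_n\},\qquad\Psi(\xi)=\min_{g\in\mathcal K}J(g+\xi v).$$
The function $\Psi$ is convex. Put $\epsilon_0=\delta_0^2/80$, $\xi_*=\epsilon_0M$ and $F=\Psi(2\xi_*)-\Psi(\xi_*)$. We will show that $P(F<0)\to1$.

For $\xi\in\{\xi_*,2\xi_*\}$, let $g$ be the minimizer and $\theta_z=(Ag)(z)+\eta_z\xi$ the fitted value at $z$. Since $\eta_j\xi\le2\epsilon_0k_j^{-\nu/2}\le a$, we have $|\theta_z|\le2a$.

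By the optimality conditions, there are $\alpha_i\in[-1,1]$ such that $g$ minimizes $n\lambda\|g\|_H^2-\sum_i\alpha_i(Ag)(Z_i)$ over $\mathcal K$. Here $\alpha_i$ is the sign of $\varepsilon_i-\theta_{Z_i}$ whenever this residual is nonzero. It follows that
$$2n\lambda\xi-\sum_i\alpha_i\eta_{Z_i}\in\partial\Psi(\xi). \tag{16}$$
Let $(g',\alpha')$ belong to the other value of $\xi$, or to the sample with one observation deleted, whose coefficient $\alpha_i'$ is then $0$. Adding the two variational inequalities gives
$$\sum_l(\alpha_l-\alpha_l')\,\big(A(g-g')\big)(Z_l)\ge0. \tag{17}$$

A superscript $(i)$ indicates deletion of observation $i$, with the penalty $n\lambda$ unchanged. In that case, all terms of (17) with $l\ne i$ are nonpositive. Let $z=Z_i$. Then $\alpha_i(\theta_z-\theta_z^{(i)})\ge0$. Moreover, another error at $z$ lying strictly between $\theta_z$ and $\theta_z^{(i)}$ would contribute $-2|\theta_z-\theta_z^{(i)}|$, which the $i$-th term cannot compensate. Hence:

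* **(a)** If $\varepsilon_i\neq\theta_z$, then $\alpha_i=\operatorname{sign}(\varepsilon_i-\theta_z^{(i)})$.
* **(b)** No error observed at $z$ lies strictly between $\theta_z$ and $\theta_z^{(i)}$.

*Step 3: The fitted values fluctuate.* Let $\xi=2\xi_*$ and $t_j=\langle g^{(n)},\phi_j\rangle_H$. We claim that
$$P\big(|t_j|\ge\delta_0k_j^{-1/2}\big)\ge1/2. \tag{18}$$
Condition on the design points and on the errors not observed at $z_j^\pm$. Then $t_j$ minimizes, over $[-a,a]$,
$$\sum_{i<n:\,Z_i=z_j^\pm}|\varepsilon_i-\eta_j\xi\mp t|+R(t).$$
Here $R(t)$ is the minimum of the remaining losses plus $n\lambda\|g+tu_j\|_H^2$, over $g\in\mathcal K$ with $g\perp\phi_j$. The remaining losses do not depend on $t$. Therefore $R$ is convex and $R(t)-k_jt^2/2$ is concave, so $R'$ exists and is $k_j$-Lipschitz.

Put $y=\delta_0k_j^{-1/2}$, so that $\eta_j\xi\le y\le a$. Let $W=\sum\pm\operatorname{sign}\varepsilon_i$ over these observations, and let $N'$ count those with $|\varepsilon_i|\le2y$. If $|t_j|<y$, the first-order condition gives
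$$|W-R'(0)|\le k_jy+2N'.$$
Since $\mathbb EN'\le4k_jy$, we have $P(N'>32k_jy)\le1/8$. With probability at least $7/8$, the sum $W$ has at least $k_j$ terms. In that case its atoms have spacing $2$ and mass at most $k_j^{-1/2}$. The conditional probability of $|W-R'(0)|\le65k_jy$ is then at most $65\delta_0+k_j^{-1/2}\le1/4$. This proves (18).

*Step 4: The mean of $F$.* Keep $\xi=2\xi_*$. Almost surely, at most one residual vanishes at each support point. By (a) and exchangeability,
$$\mathbb E\sum_i\alpha_i\eta_{Z_i}\ge\sum_j\eta_j\Big(-k_j\,\mathbb E\big[\Gamma(t_j+\eta_j\xi)+\Gamma(-t_j+\eta_j\xi)\big]-4\Big).$$
By (4), the square bracket is at most $-2\kappa|t_j|^\nu+3\eta_j\xi$. By (18), $2\mathbb E|t_j|^\nu\ge\delta_0^2k_j^{-\nu/2}$. Also $\kappa\delta_0^2k_j^{1-\nu/2}\ge8$, by the choice of $j_0$ if $\nu<2$ and of $\kappa$ if $\nu=2$. The right side is thus at least
$$\big(\tfrac12\kappa\delta_0^2-6\epsilon_0\big)\frac QM\ge14\,\epsilon_0\frac QM .$$
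Since $2n\lambda\xi=4\epsilon_0Q/M$, (16) yields
$$\mathbb EF\le-10\,\epsilon_0^2\,Q. \tag{19}$$

*Step 5: The variance of $F$.* Let $N_z$ be the number of observations at $z$, and $N_z(I)$ the number whose error lies in $I$. Let $G_z\ge1$ be minimal such that
$$k_z|I|/32-G_z\le N_z(I)\le16k_z|I|+G_z \tag{20}$$
for all intervals $I\subset[-2a,2a]$ having $\theta_z(\xi_*)$ or $\theta_z(2\xi_*)$ as an endpoint. We first show that $\mathbb EG_z^2\le C$. It suffices to treat one value of $\xi$ and intervals to the right of $\theta_z$; those to the left are analogous.

Condition on the design points and on the errors at the other points. Then $\theta_z$ minimizes $\sum_{Z_i=z}|\varepsilon_i-\theta|$ plus a fixed strictly convex function on a compact interval. The event $\{\theta_z\le t\}$ depends only on $N_z((-\infty,t])$, so $\theta_z$ is a stopping time for this counting process.

By the strong Markov property, given $\theta_z$ and the number $N^+$ of errors above it, these errors are independent with the law of $\varepsilon$ conditioned to exceed $\theta_z$. Their density on $(\theta_z,2a]$ lies in $[1/4,2]$. Suppose that $N^+\in[k_z/4,2k_z]$. The count in $(\theta_z,\theta_z+l/k_z]\subset[-2a,2a]$ is then binomial with mean in $[l/16,4l]$. By Chernoff's bound, it leaves $[l/32-x,16l+x]$ with probability at most $2e^{-cl-x}$. Summing over $l\in\mathbb N$ and interpolating by monotonicity gives an exponential tail for the slack in (20).

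The event $N^+\notin[k_z/4,2k_z]$ has probability at most $2e^{-ck_z}$, and always $G_z\le1+k_z+N_z$. Hence $\mathbb EG_z^2\le C$.

Now put
$$d_z=|\theta_z(2\xi_*)-\theta_z(\xi_*)|,\qquad S_z=\Big|\sum_{Z_i=z}\big(\alpha_i(2\xi_*)-\alpha_i(\xi_*)\big)\Big|.$$
The coefficients move in the opposite direction to the fitted value, so (17) gives $\sum_zS_zd_z\le\xi_*\sum_z\eta_zS_z$. By (20),
$$k_zd_z/16-2G_z\le S_z\le32k_zd_z+2G_z .$$
Young's inequality and $\xi_*^2\sum_zk_z\eta_z^2=2\epsilon_0^2Q$ now imply
$$\sum_zk_zd_z^2\le C\Big(Q+\sum_zG_z^2/k_z\Big).$$

For $z=Z_i$, the difference $\Psi(\xi)-\Psi^{(i)}(\xi)$ lies between $|\varepsilon_i-\theta_z|$ and $|\varepsilon_i-\theta_z^{(i)}|$. By (b) and (20), $|\theta_z-\theta_z^{(i)}|\le32G_z/k_z$. Consequently,
$$|F-F^{(i)}|\le\min(d_z+32G_z/k_z,\,1).$$
The Efron–Stein inequality gives
$$\operatorname{Var}F\le\sum_z\Big(2k_z\,\mathbb E(d_z+32G_z/k_z)^2+\mathbb E(N_z-2k_z)_+\Big)\le C\Big(Q+\sum_z\frac1{k_z}\Big)\le C(Q+1).$$
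The last step uses $1/k_j\le k_j^{1-\nu}$. Together with (19) and $Q\to\infty$, this proves that $P(F<0)\to1$.

*Step 6: Conclusion.* Suppose that $\|\hat f_n\|_\infty\le L$, and write $\hat f_n=\hat g+\hat\xi v$ with $\hat g\perp v$. By (15), $\hat\xi\le\xi_*$ for large $n$. Also $|(A\hat g)(z_j^\pm)|=|\int\zeta_j\hat f_n|\le a$.

At an old point, $(A\hat g)(z)=(A\hat f_n)(z)$, and we bound this value next. Every support point $z$ contributes at least $-L|\sum_{Z_i=z}\operatorname{sign}\varepsilon_i|$ to $J(\hat f_n)-J(0)$. These bounds sum to $O_P(\sqrt{nN})=o_P(n)$. By convexity and the law of large numbers, an old point with $|(A\hat f_n)(z)|>a$ would contribute at least $cn$, with probability tending to one. This is incompatible with $J(\hat f_n)\le J(0)$.

Thus, outside an event of vanishing probability, $\hat g\in\mathcal K$ and $F<0$. Convexity of $\Psi$ then gives
$$J(\hat f_n)\ge\Psi(\hat\xi)\ge\Psi(\xi_*)>\Psi(2\xi_*)\ge\min J,$$
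a contradiction. $\square$

**Proof of Theorem 3.2.** Start with any finite design $\pi^{(0)}$ and $n_0=1$. Given $\pi^{(l-1)}$ and $n_{l-1}$, put $p_l=2^{-l}/n_{l-1}$. Let $\pi$ be $(1-p_l)\pi^{(l-1)}$ plus mass $p_l$ at $\chi_l$. Lemma 6.3 provides $n_l>n_{l-1}$ and a finite design $\pi^{(l)}\ge(1-p_l)\pi$ with
$$P_{\pi^{(l)}}\big(\|\hat f_{n_l}\|_\infty>l\big)\ge1-1/l .$$
The total variation distance between $\pi^{(l)}$ and $\pi^{(l-1)}$ is at most $2p_l$. So the designs converge to a probability measure $P_{\mathcal Z}$ on the countable union $\mathcal Z$ of their supports. Samples of size $n_l$ from $P_{\mathcal Z}$ and from $\pi^{(l)}$ have total variation distance at most $2^{1-l}$. Hence $\|\hat f_{n_l}\|_\infty\to\infty$ in probability under $P_{\mathcal Z}$.

With the discrete topology, $\mathcal Z$ is Polish, and $A:\mathcal C(\mathcal X)\to\mathcal C_b(\mathcal Z)$ has norm at most one. Every $\chi_l$ has positive mass because $\prod_l(1-p_l)^2>0$. Therefore $A_0$ is injective. $\square$

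**Proof of Theorem 3.1.** Necessity follows from Theorem 3.2, so we prove sufficiency. If $\beta=1$ and $m>d$, then $\beta^*<1$, and we replace $\beta$ by a number in $(\beta^*,1)$. In all cases, $n\lambda\ge c$.

*Step 1: A decomposition.* Condition on the design, and put $e_i=s(z_i)\varepsilon_i$ and $\psi_i=\psi_{z_i}$. We show that, for every $\delta>0$ and all large $n$, one can write
$$\hat f_n-f_0=\tilde g_n+r_n,\qquad\mathbb E\exp\langle\tilde g_n,v\rangle_H\le e^{C\|v\|_H^2}\ \ (v\in H),\qquad P(\|r_n\|_H>C_\delta)\le2\delta, \tag{21}$$
with constants independent of the design.

Note first that the laws of all $\tilde g$ obeying the exponential bound in (21) form a tight family on $\mathcal C(\mathcal X)$. This follows from Kolmogorov's criterion, because $\Phi$ is Hölder continuous by the Sobolev embedding.

The difference $\hat f_n-f_0$ minimizes $\sum_i|e_i-\langle f,\psi_i\rangle_H|+n\lambda\|f+f_0\|_H^2$. Let $g_n$ be the minimizer when $f_0$ is replaced by $0$. Proximal maps are nonexpansive, so
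$$\|\hat f_n-f_0-g_n\|_H\le\|f_0\|_H .$$

Put $w_i=2h(0)/s(z_i)$ if $\beta>0$, and $w_i=1$ if $\beta=0$. The errors then satisfy the hypotheses of Proposition 6.2, with constants independent of the design. Define $T$ and order the points as in Lemma 6.1. For a large constant $K\ge1$, let $j=\lceil Kn\lambda\rceil$. For $i>j$, put
$$x_i=T^{-1/2}\psi_i,\qquad\ell_i=C(n\lambda)^{-\gamma}i^{\gamma-1}\ge\|x_i\|_H^2 .$$
Fix $r$ with $r(1-\gamma)>1$. With constants independent of $K$,
$$\sum_{i>j}\ell_i^r\le CK^{1-r(1-\gamma)},\qquad\max_{i>j}\ell_i\le\frac{CK^{\gamma-1}}{n\lambda}.$$
The definition of $\lambda_n^*$ gives $\sum_{i\le n}i^{-\nu(1-\gamma)}\asymp(n\lambda_n^*)^{1+\gamma\nu}$. For $\beta<1$, condition (3) therefore implies
$$\rho=\sum_{i>j}\ell_i^\nu\le C(n\lambda)^{-\gamma\nu}(n\lambda_n^*)^{1+\gamma\nu}\le Cn\lambda .$$
For $\beta=1$ and $m\le d$, there is an additional factor $(\log n)^5$. The stronger assumption on $\lambda_n$ absorbs it, because $1+2\gamma\ge2$.

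For large $K$, Proposition 6.2 thus applies to the observations $i>j$, with
$$\Lambda=T^{-1/2}\Big(2n\lambda I+\sum_{i\le j}w_i\,\psi_i\otimes\psi_i\Big)T^{-1/2}.$$
Put $\tilde g_n=T^{-1/2}\tilde\theta$ and $g_n'=T^{-1/2}\hat\theta$. Since $T\ge2n\lambda I$, the exponential bound in (21) holds. Moreover, $\|g_n'-\tilde g_n\|_H^2\le L\rho/(2n\lambda)\le CL$ with probability at least $1-\delta$.

It remains to restore the first $j$ observations. By their optimality conditions, $g_n$ and $g_n'$ minimize
$$\sum_{i>j}|e_i-\langle f,\psi_i\rangle_H|+n\lambda\|f\|_H^2+\langle f,y\rangle_H$$
for $y=-\sum_{i\le j}\alpha_i\psi_i$ with some $|\alpha_i|\le1$, and for $y=\sum_{i\le j}w_i(Ag_n')(z_i)\psi_i$, respectively. Strong convexity gives
$$\|g_n-g_n'\|_H\le CK(1+\|g_n'\|_\infty).$$
As $\|\tilde g_n\|_\infty$ is tight, (21) follows.

*Step 2: From boundedness to convergence.* Balls of $H$ are relatively compact in $\mathcal C(\mathcal X)$. So (21) shows that $\hat f_n-f_0$ is tight in $\mathcal C(\mathcal X)$. It also shows that
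$$\lim_{t\to\infty}\ \limsup_{n\to\infty}\ \sup_{\|v\|_H\le1}P\big(|\langle\hat f_n-f_0,v\rangle_H|>t\big)=0. \tag{22}$$

Comparing $\hat f_n$ with $f_0$ in (2) gives
$$\frac1n\sum_i\Big(\big|e_i-A(\hat f_n-f_0)(Z_i)\big|-|e_i|\Big)\le\lambda\|f_0\|_H^2\to0 .$$
For $f$ in a compact subset of $\mathcal C(\mathcal X)$, the functions $|e-(Af)(z)|-|e|$ satisfy a uniform law of large numbers. Their means are at least $c\|Af\|^2_{L_2(P_{\mathcal Z})}$, by the lower bound on the density. Hence $A_0(\hat f_n-f_0)\to0$ in probability.

Consequently, $\langle\hat f_n-f_0,v\rangle_H\to0$ in probability for $v$ in the range of $A_0^*$. This range is dense because $A_0$ is injective. By (22), the convergence extends to every $v\in H$, in particular to $v=\Phi(x)$. Pointwise convergence and tightness in $\mathcal C(\mathcal X)$ give uniform convergence. $\square$

**Proof of Proposition 3.3.** With $T=n\lambda I+\sum_i\psi_i\otimes\psi_i$, the error of the least squares estimator is
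$$T^{-1}\sum_ie_i\psi_i-n\lambda T^{-1}f_0 .$$
The second term has norm at most $\|f_0\|_H$. For the first, $\sum_i\langle T^{-1}v,\psi_i\rangle_H^2\le\|v\|_H^2/(n\lambda)$. Thus (21) holds if $n\lambda\ge c$. Step 2 above then applies to the functions $(Af)(z)^2-2e(Af)(z)$.

If $\liminf n\lambda=0$, use the design from Case 1 of Lemma 6.3. Now $t=\sum\varepsilon_i/(n+n')$, where the sum runs over the $n'$ observations at the new point. So $\sqrt n\,t$ has a nondegenerate normal limit, and the conclusion of the lemma holds. The proof of Theorem 3.2 then gives a model in which the estimator diverges along a subsequence. $\square$

**Proof of Corollary 4.1.** For $\lambda_n=c/n$, condition (3) holds exactly when $\beta>\beta^*$. In that case $m>d$, so Theorem 3.1 gives consistency. Otherwise, take the model of Theorem 3.2. Its errors are bounded and centred, so Proposition 3.3 applies to it. $\square$

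**Proof of Proposition 4.2.** In the sufficiency part of Theorem 3.1, the exponent $\gamma$ enters only through (6). The heat operator multiplies the $j$-th sine coefficient by $e^{-cj^2}$. If the first $q$ sine coefficients of $f$ vanish, then $\|Af\|_\infty\le Ce^{-cq^2}\|f\|_H$. Hence (6) holds with any $\gamma'\in(0,1)$ in place of $\gamma$. Assume without loss of generality that $\beta<1$, and choose $\gamma'$ with $\nu(1-\gamma')>1$. The proof then applies with $\lambda_n^*=1/n$. $\square$
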